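# The worst-case error of the Che approximation for per-object hit rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Che approximation estimates the hit rate of each object in a least recently used (LRU) cache from one characteristic time. Fricker, Robert and Roberts argued that it remains accurate when eviction times are far from deterministic, but left its error unquantified. We find the worst case exactly, for independent requests and objects of equal size. Over all popularity laws, cache sizes and objects, the supremum of the absolute error is an explicit constant $\kappa\approx0.1867$. It is approached only as the cache size tends to infinity. When the number of distinct objects requested in a characteristic time has standard deviation at least $s$, the worst case is asymptotic to $1/(e\sqrt{2\pi}\,s)$ as $s\to\infty$. For the same authors' approximation for random replacement, the worst case is an explicit constant close to $0.1916$ at every cache size greater than one.

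## 1. Introduction

The approximation of Che, Tung and Wang [3] is a standard tool for evaluating LRU caches. It owes much of this status to Fricker, Robert and Roberts [7], who observed that it predicts the hit rates of individual objects closely, even under geometric popularity. They explained this by a Gaussian approximation, followed by the replacement of an error function by a step. They obtained no bound on the resulting error. The purpose of this paper is to determine how strong such a bound can be.

A cache holds $C$ of $N>C$ objects of equal size. Requests are independent, and each is for object $n$ with probability proportional to $q(n)>0$. The stationary hit rate $h(n)$ is estimated in [7] by

$$\hat h(n)=1-e^{-q(n)t_C},\qquad\text{where}\quad \sum_{i=1}^N\bigl(1-e^{-q(i)t_C}\bigr)=C. \tag{1}$$

Our main result is that, in this model,

$$\sup_{N,\,C,\,q,\,n}|h(n)-\hat h(n)|=\kappa:=\max_{x>0}g(x)\approx0.1867,\qquad g(x)=\frac{x\,e^{-x-e^{-x}}}{x+e^{-x}}. \tag{2}$$

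The approximation is thus never wrong by 19 percentage points, but it can predict 61% for an object whose hit rate exceeds 79%. A large cache is no protection, since the worst case at size $C$ increases to $\kappa$.

We also find the best asymptotic bound in terms of the variance used in [7], and the exact worst case for the random replacement formula introduced there. All results concern individual objects rather than the overall hit rate.

*Related work*

Asymptotic justifications of (1) go back to Fagin [6] and, in the equivalent setting of successive sampling, to Rosén [14]. The closest work is that of Jiang, Nain and Towsley [13]. They prove that the error tends to zero uniformly over objects, with explicit rates, under a regularity condition on the tail of the popularity law. We determine what remains true without any such condition. Hasslinger *et al.* [11] search numerically for the worst error in the overall hit rate and find it at the smallest caches. We know of no earlier determination of the worst per-object error.

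The contents of a random replacement cache form a rejective sample. Hájek [9] gives asymptotics for its inclusion probabilities, and Ruetz and Schnass [15] give non-asymptotic bounds. These concern an estimate whose odds are proportional to $q(n)$, which is not the estimate of [7].

Section 2 sets up notation. Section 3 constructs the extremal popularity laws, and Section 4 shows that none is worse. Section 5 treats large variance and Section 6 random replacement. Section 7 shows that two variants of (1) admit no nontrivial bound.

## 2. Traffic model

We recall the exponential representation of the model and split the error into two parts.

### 2.1 The independent reference model

Let $\tau_1,\dots,\tau_N$ be independent exponential variables with rates $q(i)$. Fix an object $n$ and put

$$X_n(u)=\sum_{i\ne n}\mathbf 1_{\{\tau_i\le u\}},\qquad T=\inf\{u:X_n(u)=C\},\qquad S(u)=\mathbb P(T>u).$$

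Then $h(n)=\mathbb P(\tau_n<T)$; see [7, Section 3.1].

Multiplying all popularities by a constant changes neither $h$ nor $\hat h$. Up to the end of Section 5 we therefore take $t_C=1$ and write

$$x=q(n),\qquad p=e^{-x},\qquad y=1-p=\hat h(n).$$

Equation (1) becomes

$$\mathbb E X_n(1)=C-y=C-1+p. \tag{3}$$

We write $\Pi_\lambda$ for a Poisson variable of mean $\lambda$.

### 2.2 Late and early evictions

Conditioning on $\tau_n$ gives $h(n)-\hat h(n)=I_+-I_-$, where

$$I_+=\int_1^\infty xe^{-xu}S(u)\,du,\qquad I_-=\int_0^1xe^{-xu}\bigl(1-S(u)\bigr)\,du.$$

The first term counts hits gained when eviction comes after $t_C$. The second counts hits lost when it comes before.

## 3. A popularity law with no early evictions

The terms $I_+$ and $I_-$ normally offset each other. We remove $I_-$ by adding many popular objects that complete their first requests just before $t_C$.

Fix $x>0$ and an integer $j\ge0$. For large $M$, consider a cache of size $C=M+j+1$ and a catalogue consisting of:

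- object $n$, of popularity $x$;
- $M$ hot objects, of popularity $L=\ln(M\ln M)$;
- $M$ cold objects, of popularity $r$, where $M(1-e^{-r})=j+p+1/\ln M$.

Since $Me^{-L}=1/\ln M$, we have $t_C=1$ exactly.

**Proposition 1.** *For this system, as $M\to\infty$,*

$$h(n)-\hat h(n)\longrightarrow\int_1^\infty xe^{-xu}\,\mathbb P\bigl(\Pi_{(j+p)u}\le j\bigr)\,du. \tag{4}$$

*For $j=0$ the limit is $g(x)$, and $h(n)-\hat h(n)\ge g(x)-O(\ln\ln M/\ln M)$.*

*Proof.* Let $A_0(u)$ count the hot objects with $\tau_i>u$, and $B_0(u)$ the cold objects with $\tau_i\le u$. These are independent binomial variables, and

$$S(u)=\mathbb P\bigl(B_0(u)\le A_0(u)+j\bigr),\qquad \mathbb EA_0(u)=\frac{e^{L(1-u)}}{\ln M}.$$

In probability, $A_0(u)$ tends to infinity for $u<1$ and to zero for $u>1$. Also $B_0(u)$ converges in distribution to $\Pi_{(j+p)u}$. Dominated convergence gives (4).

Now let $j=0$. We have $S(u)\ge e^{-Mru}$ and $Mr=p+O(1/\ln M)$, so $I_+\ge g(x)-O(1/\ln M)$. Put $w=2\ln\ln M/L$. For $u\le1-w$ we have $\mathbb EA_0(u)\ge\ln M$, whence

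$$1-S(u)\le\mathbb E\,2^{B_0(u)-A_0(u)}\le e^{\mathbb EB_0(u)-\mathbb EA_0(u)/2}\le e^2/\sqrt M.$$

Thus $I_-\le xw+e^2/\sqrt M$. ∎

## 4. Why no popularity law is worse

We bound $I_+$ and $I_-$ separately for an arbitrary system.

### 4.1 Preliminary results

The first lemma is a consequence of theorems of Hoeffding and Hamza.

**Lemma 1.** *Let $Y$ be a finite sum of independent Bernoulli variables, $k$ an integer and $d>0$. If $\mathbb EY=k+d$, then $\mathbb P(Y\le k)\le\max(e^{-d},1/2)$. If $\mathbb EY=k-d$, the same bound holds for $\mathbb P(Y\ge k)$.*

*Proof.* Complementing each summand reduces the second statement to the first.

Suppose $d>\ln2$. By [12, Corollary 2.1], for a given mean and number of summands, the expectation of any function of $Y$ is maximized by success probabilities taking at most one value other than 0 and 1. We may thus assume that $Y$ is an integer plus a binomial variable. The median of a binomial law is within $\ln2$ of its mean [10], so $\mathbb P(Y\le k)\le1/2$.

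If $d\le\ln2$, take $c>\ln2-d$ and an independent binomial variable $Z$ with parameters $M$ and $c/M$. The previous case gives

$$\mathbb P(Y\le k)(1-c/M)^M\le\mathbb P(Y+Z\le k)\le1/2.$$

Let $M\to\infty$ and then $c\downarrow\ln2-d$. ∎

**Lemma 2.** *We have $S(u)\ge S(1)^u$ for $u\le1$, and $S(u)\le S(1)^u$ for $u\ge1$.*

*Proof.* Birnbaum, Esary and Marshall [1] proved that, if $S$ is the survival function of a coherent system of independent exponential components, then $-u^{-1}\ln S(u)$ is nondecreasing. The order statistic $T$ is the lifetime of such a system. ∎

### 4.2 Underestimating the hit rate

Let $K$ consist of the $C-1$ most popular objects other than $n$, and let $K'$ consist of the $N-C$ remaining objects other than $n$. Put

$$A(u)=\sum_{i\in K}\mathbf 1_{\{\tau_i>u\}},\qquad B(u)=\sum_{i\in K'}\mathbf 1_{\{\tau_i\le u\}},\qquad a=\mathbb EA(1).$$

Then $X_n(u)=C-1-A(u)+B(u)$. By (3), $b:=\mathbb EB(1)=p+a$. Note that $\sum_{i\in K'}q(i)\ge b$.

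**Proposition 2.** *In every system, $I_+\le g(x)$. If $0.5\le x\le1.7$, then moreover*

$$I_+\le g(x)\Bigl(1-\frac{0.01\,a}{2+a}\Bigr). \tag{5}$$

*Proof.* If $x>1.7$, then $p<\ln2$. Equation (3) and Lemma 1 give $S(1)\le e^{-p}$. By Lemma 2, $S(u)\le e^{-pu}$ for $u\ge1$, and integration gives $I_+\le g(x)$.

Assume now that $x\le1.7$. Let $D=(1+A(1)-B(1))^+$ be the number of new objects still needed after time 1 for $X_n$ to reach $C$. Until time $T$, at least $N-C$ objects other than $n$ are unrequested, so new objects arrive at rate at least $b$. Given the history up to time 1, $(T-1)^+$ is therefore stochastically at most a sum of $D$ independent exponential variables of rate $b$. Hence

$$I_+=p\,\mathbb E\bigl[1-e^{-x(T-1)^+}\bigr]\le p\,\mathbb E\Bigl[1-\Bigl(\frac b{x+b}\Bigr)^D\Bigr]\le\frac{xp\,\mathbb ED}{x+p+a}. \tag{6}$$

We bound $\mathbb ED$ by the classical convex comparison with Poisson variables. A convex function satisfies $\varphi(k)\ge\varphi(0)+k(\varphi(1)-\varphi(0))$ at integers $k\ge0$. Replacing a Bernoulli variable by a Poisson variable of the same mean thus cannot decrease the expectation of $\varphi$. Applying this to each summand of $A(1)$ and $B(1)$ gives

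$$\mathbb ED\le\psi(a):=\mathbb E(1-\Pi_p+Z_a)^+,$$

where $Z_a$ is the difference of two Poisson variables of mean $a$, all variables being independent.

We have $\psi(0)=e^{-p}$. The second difference of $k\mapsto k^+$ is the indicator of 0, so $\psi'(a)=\mathbb P(\Pi_p=1+Z_a)$. Let $f$ be the mass function of $\Pi_p$. By the symmetry of $Z_a$,

$$\psi'(a)\le\max_{k\ge0}\frac{f(1+k)+f(1-k)}2=\mu e^{-p},\qquad \mu=\max\Bigl(p,\ \frac12+\frac{p^2}4\Bigr).$$

Thus $\mathbb ED\le e^{-p}(1+\mu a)$, and (6) becomes

$$I_+\le g(x)\,\frac{x+p+\mu(x+p)a}{x+p+a}. \tag{7}$$

Since $x\le1/p-1$, we have $p(x+p)\le1-py$. It follows that

$$\Bigl(\frac12+\frac{p^2}4\Bigr)(x+p)\le\frac x2+\frac34e^{-x}<0.99,$$

where the last inequality holds by convexity, on checking $x=0$ and $x=1.7$. Hence $\mu(x+p)\le1$ and $I_+\le g(x)$.

On $[0.5,1.7]$ we also have $py>0.01$ and $x+p<2$. There $\mu(x+p)\le0.99$, and (7) gives (5). ∎

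Propositions 1 and 2 settle underestimation at every predicted value: among all systems with $\hat h(n)=1-e^{-x}$, the supremum of $h(n)$ is exactly $1-e^{-x}+g(x)$.

### 4.3 Overestimating the hit rate

Since $\kappa\ge g(1)>0.186$, the following bound suffices in the other direction.

**Proposition 3.** *In every system, $I_-\le0.182$.*

*Proof.* Define $\lambda$ by $e^{-\lambda}=\min(1-e^{-y},1/2)$. Equation (3) and Lemma 1 give $S(1)\ge e^{-\lambda}$. By Lemma 2,

$$I_-\le J:=\int_0^1xe^{-xu}(1-e^{-\lambda u})\,du.$$

First suppose $y\ge\ln2$. Then $x>1$, $\lambda=\ln2$ and $J=(\lambda y-xp/2)/(x+\lambda)$. The inequality $J\le0.18$ is equivalent to

$$\varphi(x):=0.18x+(\lambda+x/2)e^{-x}\ge0.82\lambda.$$

The function $\varphi$ is convex on $[1,\infty)$, with $\varphi(2)>0.589$ and $0<\varphi'(2)<0.019$. Its tangent at 2 gives $\varphi(x)>0.57>0.82\lambda$ on that interval.

Now suppose $y<\ln2$. The density $xe^{-xu}/y$ on $[0,1]$ has mean $\nu=1/x-p/y$. This decreases from $1/2$ as $x$ increases, since its derivative is minus the variance. Jensen's inequality gives $J\le y(1-e^{-\lambda\nu})$.

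With $z=e^{-y}$ we have

$$y\lambda=\ln z\,\ln(1-z)\le(\ln2)^2<0.481.$$

Indeed, the product is symmetric about $1/2$, and its derivative has the sign of $(1-z)\ln(1-z)-z\ln z$. The latter is concave on $[0,1/2]$ and vanishes at both ends. We conclude that

$$J\le y\bigl(1-e^{-0.481\nu/y}\bigr).$$

The right side increases in each of $y$ and $\nu$ when the other is fixed, so three evaluations complete the proof:

| Range of $y$ | Upper bound on $\nu$ | Upper bound on $J$ |
|---|---|---|
| $(0,\,0.4]$ | 0.500 | 0.181 |
| $[0.4,\,0.55]$ | 0.458 | 0.182 |
| $[0.55,\,\ln2)$ | 0.435 | 0.181 |

∎

### 4.4 The worst case and the cache size

Let $\kappa_C$ be the supremum of $|h(n)-\hat h(n)|$ over all catalogues and objects, for a cache of size $C$.

**Proposition 4.** *The sequence $\kappa_C$ is nondecreasing, and as $C\to\infty$,*

$$\kappa-\kappa_C=\Theta\Bigl(\frac{\ln\ln C}{\ln C}\Bigr).$$

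*In particular, (2) holds and $\kappa_C<\kappa$ for every $C$.*

*Proof.* Add one place to the cache and one object whose popularity tends to infinity. In the limit neither $h(n)$ nor $\hat h(n)$ changes, so $\kappa_{C+1}\ge\kappa_C$.

Propositions 2 and 3 give $\kappa_C\le\kappa$. Proposition 1, with $j=0$ and $x$ maximizing $g$, gives $\kappa-\kappa_C=O(\ln\ln C/\ln C)$.

For the reverse estimate, let $C$ be large and consider a system with $|h(n)-\hat h(n)|>0.185$. By Proposition 3 the error is positive, so $g(x)>0.185$. Since $g(x)\le\min(x/e,e^{-x})$, we have $0.5<x<1.7$.

If $a\ge(\ln C)^{-1/2}$, then (5) shows that the error falls short of $\kappa$ by at least a constant times $(\ln C)^{-1/2}$. This is more than is needed.

Otherwise, let $w=\ln\ln C/(8\ln C)\le 1/2$. For $1-w\le u\le1$, concavity gives

$$\mathbb EA(u)=\sum_{i\in K}\bigl(e^{-q(i)}\bigr)^u\le C^{1-u}a^u\le(\ln C)^{-1/8}\le\tfrac12.$$

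Therefore

$$1-S(u)\ge\mathbb P(A(u)=0)\,\mathbb P(B(u)\ge1)\ge\tfrac12\bigl(1-e^{-p/2}\bigr).$$

Thus $I_-$ is at least an absolute constant times $w$, while $I_+\le\kappa$. ∎

**Remark.** Recalibrating the prediction cannot remove the error. When $\hat h(n)=1/2$, the hit rate can approach $1/2+g(\ln2)>0.676$. For $q=(1,2,2)$ and $C=2$, we have $\hat h(1)=1/2$ but $h(1)=7/15$. Any estimate that is a function of $\hat h(n)$ alone therefore has worst-case error above $0.104$.

## 5. Large variance

Let $\sigma^2=\sum_i\hat h(i)(1-\hat h(i))$ be the variance of the number of distinct objects requested in time $t_C$. The explanation in [7] rests on the Berry–Esseen inequality: the distribution function of a standardized sum of independent Bernoulli variables of variance $\sigma^2$ is within $0.56/\sigma$ of the normal distribution function $\Phi$ [7, Proposition 1]. We show that $1/\sigma$ is also the exact worst-case order of the error in the hit rate.

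### 5.1 The argument of the error function

Write $m_n(u)$ and $\sigma_n(u)^2$ for the mean and variance of $X_n(u)$. The obstacle identified in [7] is the implicit dependence of these moments on $u$. An inequality in the spirit of Lemma 1 of that paper removes it.

**Lemma 3.** *For $1/2\le u\le2$,*

$$\Delta(u):=|m_n(u)-m_n(1)|\ge|u-1|\max\bigl(\sigma_n(1)^2,\ \sigma_n(u)^2/u\bigr).$$

*Proof.* For $t\in\{1,u\}$ we have $|u-1|\le\min(1,u)\le t$. By concavity,

$$|e^{-q}-e^{-qu}|=e^{-q\min(1,u)}\bigl(1-e^{-q|u-1|}\bigr)\ge\frac{|u-1|}t\,e^{-qt}(1-e^{-qt}).$$

Sum over the objects other than $n$. ∎

### 5.2 The sharp constant

**Proposition 5.** *Let $F(s)$ be the supremum of $|h(n)-\hat h(n)|$ over all systems with $\sigma\ge s$. Then*

$$\lim_{s\to\infty}sF(s)=\frac1{e\sqrt{2\pi}}.$$

*Proof.* Consider any sequence of systems with $\sigma\to\infty$, and put $v=\sigma_n(1)$. Then $\sigma^2-1/4\le v^2\le\sigma^2$.

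Let $G(u)=S(u)$ for $u>1$ and $G(u)=1-S(u)$ for $u<1$. Since $C-1<m_n(1)<C$, the value $G(u)$ is at most the probability that $X_n(u)$ deviates from its mean by at least $\Delta(u)$ in one specified direction. On $[1/2,2]$, Lemma 3 and Chebyshev's inequality give

$$\frac{\Delta(u)}{\sigma_n(u)}\ge\frac{v|u-1|}{\sqrt u},\qquad G(u)\le\frac u{v^2(u-1)^2}. \tag{8}$$

By monotonicity, $G\le2/v^2$ outside $[1/2,2]$. That region contributes at most $2/v^2$ to either of $I_\pm$.

Inside the interval, use $xe^{-xu}\le1/(eu)$ and substitute $u=1+z/v$. By (8), $G(u)/u\le\min(2,z^{-2})$, which is integrable in $z$. Fix $z\ne0$. If $\sigma_n(u)^2\le v$, then $\Delta(u)\ge|z|v$ and Chebyshev's inequality give $G(u)\le1/(z^2v)$. Otherwise, (8) and the Berry–Esseen inequality give

$$G(u)\le\Phi(-|z|/\sqrt u)+0.56/\sqrt v.$$

Hence $\limsup G(1+z/v)\le\Phi(-|z|)$, and the reverse Fatou lemma yields

$$\limsup vI_\pm\le\frac1e\int_0^\infty\Phi(-z)\,dz=\frac1{e\sqrt{2\pi}}.$$

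The upper bound follows because $|I_+-I_-|\le\max(I_+,I_-)$.

For the lower bound, use Proposition 1 with $x=1$ and $j=\lceil s^2\rceil$. As $M\to\infty$, $\sigma^2\to j+p+py>s^2$. Thus $F(s)$ is at least the integral in (4). At $u=1+z/\sqrt j$, the probability in that integral tends to $\Phi(-z)$ as $j\to\infty$. Fatou's lemma completes the proof. ∎

## 6. Random replacement

We turn to the approximation for random replacement, which is supported in [7] by simulation.

Normalize so that $\sum_iq(i)=1$. The stationary probability of a set of $C$ cached objects is proportional to the product of their popularities [8]. In this section $h(n)$ denotes the resulting hit rate. The estimate of [7, Section 6] is

$$y_i=\frac{q(i)\tau_C}{1-q(i)+q(i)\tau_C},\qquad\sum_iy_i=C, \tag{9}$$

where the second equation defines the constant $\tau_C$. It is exact for $C=1$.

Assume $C\ge2$, so that $\tau_C>1$. Put $\varepsilon=1/\tau_C$, $\gamma=1-\varepsilon$, $y=y_n$ and $p=1-y$. By (9),

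$$w_i:=\frac{q(i)}\varepsilon=\frac{y_i}{1-\gamma y_i}.$$

Let $e_k$ be the $k$th elementary symmetric polynomial in $(w_i)_{i\ne n}$, and let $R=e_{C-1}/e_C$. The product form gives $h(n)/(1-h(n))=w_nR$.

**Lemma 4.** *For $C\ge2$,*

$$\min(1,y+\varepsilon)\le R\le\max\bigl(2,(1+\varepsilon)/p\bigr).$$

*Proof.* Delete object $n$ from the catalogue. Let $\pi_i$ and $\pi_i'$ be the hit rates of the remaining objects at cache sizes $C-1$ and $C$. The product form gives the familiar recursion $\pi_i'=Rw_i(1-\pi_i)$ (cf. [5]). Newton's inequalities give $\pi_i'\ge\pi_i$; see also [15, Lemma 5]. Define

$$V=\sum_{i\ne n}y_i(1-\pi_i),\qquad V'=\sum_{i\ne n}y_i(1-\pi_i').$$

Since $\sum_i(\pi_i'-\pi_i)=1$, we have $V-1\le V'\le V\le C-y$. Multiplying the recursion by $1-\gamma y_i$ and summing gives

$$RV=\varepsilon C+\gamma y+\gamma V'. \tag{10}$$

If $V\le1$, then $R\ge2\varepsilon+\gamma y\ge y+\varepsilon$. If $V>1$, substitute $C\ge V+y$ and $V'\ge V-1$ in (10) to obtain $(1-R)V\le\gamma-y$. Then either $R\ge1$ or $1-R\le\gamma-y$. This proves the lower bound.

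For the upper bound, let $a=\sum_{i\in K}(1-y_i)$, where $K$ again consists of the $C-1$ most popular objects other than $n$. As $\sum_i\pi_i=C-1$ and $0\le\pi_i\le1$,

$$V\ge C-y-\sum_{i\in K}y_i=p+a.$$

By (9), $1-y_i\ge\varepsilon(1-q(i))$, so $a\ge\varepsilon(C-2)$. Using $V'\le V$ in (10),

$$R\le\gamma+\frac{\varepsilon C+\gamma y}{p+a}=\frac{1+\varepsilon(C-1)+\gamma a}{p+a}\le\frac{1+\varepsilon+2a}{p+a}.$$

The last fraction lies between $2$ and $(1+\varepsilon)/p$. ∎

**Proposition 6.** *Under random replacement, for every $C\ge2$,*

$$\sup_{N,\,q,\,n}|h(n)-y_n|=\kappa':=\max_{0<y<1}\frac{y^2(1-y)}{1-y+y^2}\approx0.1916.$$

*Proof.* The ratio of the true odds of a hit to the predicted odds is

$$\Lambda=\frac{Rp}{p+\varepsilon y}=R\bigl(1-q(n)\bigr).$$

In terms of this ratio,

$$h(n)-y=\frac{\Lambda-1}{1/y+\Lambda/p}. \tag{11}$$

The denominator is at least $(1+\sqrt\Lambda)^2$, so the absolute error is below $0.187$ when $0.47\le\Lambda\le2$. Also, (11) increases in $\Lambda$. It equals $y^2p/(1-yp)$ at $\Lambda=1/p$ and $-yp^2/(1-yp)$ at $\Lambda=y$. Both values are at most $\kappa'$ in modulus.

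Lemma 4 gives

$$\Lambda\le\max\Bigl(2,\frac{1+\varepsilon}{p+\varepsilon y}\Bigr)\le\max(2,1/p),$$

as is seen by treating $y\ge p$ and $y<p$ separately. Hence $h(n)-y\le\kappa'$.

In the other direction there are three cases.

- If $\varepsilon\le p$, Lemma 4 gives $\Lambda\ge p(y+\varepsilon)/(p+\varepsilon y)$. This is monotone in $\varepsilon\in[0,p]$, with end values $y$ and $1/(1+y)$. So $\Lambda\ge\min(y,1/2)$.
- If $p<\varepsilon\le0.235$, then $R\ge1$ and $h(n)\ge y/(1+\varepsilon y)$. So $y-h(n)\le\varepsilon/(1+\varepsilon)<0.191$.
- If $\varepsilon>0.235$, use $Ce_C\le e_1e_{C-1}$ and $e_1=(1-q(n))/\varepsilon$. These give $\Lambda\ge C\varepsilon>0.47$.

In each case $y-h(n)\le\kappa'$.

For sharpness, fix $y\in(0,1)$ and $p=1-y$. Before normalization, give popularity $Q$ to $C-1$ objects, $p/M$ to $M$ objects, and $y/p$ to object $n$. As $Q\to\infty$, the first group occupies $C-1$ places, both in the true system and in (9). Thus

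$$h(n)\to\frac{y/p}{y/p+p}=\frac y{y+p^2},\qquad y_n\to\frac{\theta y}{p+\theta y},$$

where $\theta$ solves

$$\frac{\theta y}{p+\theta y}+\frac{\theta p}{1+\theta p/M}=1.$$

As $M\to\infty$, we have $\theta\to1$, and the error tends to $y^2p/(1-yp)$. ∎

## 7. Two variants with no error bound

We return to LRU and consider two other formulas discussed in [7, Section 3].

The first is the original proposal of Che *et al.* [3, 4], recently revisited in [2]. It gives object $n$ its own characteristic time by omitting the term $i=n$ from the sum in (1). The second allows objects of different sizes $\theta(i)$. It defines $t_C$ by $\sum_i\theta(i)(1-e^{-q(i)t_C})=C$, and is intended for objects much smaller than the cache.

**Proposition 7.** *For each variant, the supremum of the absolute per-object error is 1. For the second, this remains true under any fixed positive upper bound on $\max_i\theta(i)/C$.*

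*Proof.* For the first variant, take $C=1$ and $q=(1,\eta,\delta)$. The characteristic time of object 3 solves $e^{-t}+e^{-\eta t}=1$. It tends to infinity as $\eta\to0$, so the prediction tends to 1. But $h(3)\le\delta$, and $\delta$ is arbitrary.

For the second, take $M$ objects of size $\Theta\ge1$ and popularity 1, and one object $n$ of size 1 and popularity $1/M$. Let $C=M\Theta$. Then $M\Theta e^{-t_C}\le1$, so the prediction for $n$ tends to 1 as $\Theta\to\infty$. However, $n$ is absent whenever all $M$ large objects have been requested since its last request. Hence

$$h(n)\le\frac1M\,\mathbb E\max_{i\ne n}\tau_i\le\frac{1+\ln M}M,$$

while $\max_i\theta(i)/C=1/M$. Let $M$ be large. ∎

Using one characteristic time for all objects is presented in [7] as a convenient simplification. For objects of equal size, it reduces the worst-case error from 1 to $\kappa$.

## 8. Conclusion

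For independent requests and objects of equal size, the best universal per-object error bounds for the two approximations of [7] are $\kappa\approx0.1867$ for LRU and $\kappa'\approx0.1916$ for random replacement. Neither improves as the cache grows. For LRU, a large variance $\sigma^2$ does guarantee accuracy, at the worst-case rate $1/(e\sqrt{2\pi}\,\sigma)$.

We have not found the sharp constant for LRU overestimation alone. Proposition 3 bounds it by $0.182$, and two objects with $C=1$ and $\hat h(n)=0.225$ show that it exceeds $0.079$. We conjecture that two objects give the worst case in that direction.
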